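# Gaussian Differential Privacy versus the Moments Accountant, without a Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks trained on personal data are commonly protected by adding Gaussian noise to subsampled gradients. Bu, Dong, Long, and Su showed that Gaussian differential privacy gives an asymptotically sharper analysis of this procedure than the moments accountant. Their proof rests on a central limit theorem for asymmetric trade-off functions and on convergence of derivatives of convex conjugates. We give a one-page proof that uses neither. It compares the likelihood ratio of a single iteration with a lognormal variable that it crosses exactly twice. The argument recovers both of their comparison theorems and their explicit gap, as limits of an inequality valid for every number of iterations. Their central limit theorem for noisy gradient descent follows from the same comparison.

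## 1 Introduction

A neural network fitted to medical, financial, or behavioral records can disclose those records to anyone who inspects its weights. Differential privacy (DP) [9] is the usual safeguard. In deep learning it is obtained by clipping the gradients of a random mini-batch and adding Gaussian noise. Training repeats this step thousands of times, so one needs an accurate way to add up the privacy losses.

Two ways of doing so have been especially influential. The *moments accountant* of Abadi et al. [1] computes moments of the likelihood ratio and converts them into an $(\epsilon,\delta)$-DP guarantee. Bu, Dong, Long, and Su [5], working in the $f$-DP framework of [8], instead approximate the whole training run by a single Gaussian testing problem. Their main result, Theorems 1 and 2 of [5], is that the second analysis is asymptotically sharper than the first.

The proof in [5] has four stages. It begins with a central limit theorem for asymmetric trade-off functions, whose proof is omitted there because of its length. It then computes the limits of six functionals, rewrites the Rényi divergence through the derivative of a trade-off function, and passes to the limit in derivatives of convex conjugates.

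We replace all four stages by one observation. The log-likelihood ratio of a subsampled Gaussian step is convex, that of a pure Gaussian step is affine, and a strictly convex function meets a line at most twice. This has three consequences.

**No limit theorem is needed.** The comparison follows from an inequality for one iteration, Markov's inequality, and the cubic Taylor bound for the logarithm. The trade-off function of the composed algorithm never appears. The whole proof is in Appendix A.1.

**The bound holds at every finite horizon.** The moments accountant never certifies more privacy than an explicit Gaussian trade-off function. The parameter of that function is within a factor $1-O(p)$ of the one in [5], where $p$ is the sampling probability. See Section 3.2.

**The Gaussian limit is a by-product.** The same inequality reduces the central limit theorem for noisy gradient descent to the computation of a second moment. See Appendix A.2.

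Section 1.1 reviews earlier work and Section 2 fixes notation. Section 3 states the results, Section 4 discusses their scope, and the appendix contains the proofs.

### 1.1 Related Work

To our knowledge, the argument in [5] is the only published proof of the comparison theorems. Its central limit step can be organized in other ways. Pandey, Maleki, and Kulkarni [14] treat limits of compositions in the spirit of Le Cam's theory of experiments. Ertan and van Dijk [10] prove the analogous limit for random allocation by expanding the log-likelihood ratio and applying the Lindeberg–Feller and Slutsky theorems. Either route still derives the limit law of the composition, which our proof of the comparison does not need.

Analyses of the Rényi divergence of the subsampled Gaussian mechanism, such as [1, 13], are mainly concerned with upper bounds. Bok [3] compares Rényi and lossless accountants for fixed-size batches in the regime considered here, using an expansion at a fixed order. One order suffices to bound an accountant from above. We need a bound from below, and hence control of all orders at once.

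Our tools are classical. Deducing an inequality between expectations from matched moments and a count of crossings is the method of Karlin and Novikoff [12]. The power-function case (8) of our lemma also follows from Chen's theorem [6] that $s\mapsto s^{-1}\log\mathbb E e^{sF(Z)}$ is convex for convex $F$ and Gaussian $Z$, which is proved by stochastic control. Appendix A.2 uses Lindeberg's replacement of one factor at a time, together with the principle that one moment controls the distance between stochastically ordered laws [4]. Our contribution is to apply these ideas to privacy accounting, and we prove what we use from them.

## 2 Preliminaries

### 2.1 $f$-Differential Privacy

We follow the definitions of [8]. The trade-off function of two distributions is
$$
\mathsf T(P,Q)(\alpha)=\inf\{1-\mathbb E_Q\phi:\ 0\le\phi\le1,\ \mathbb E_P\phi\le\alpha\}.
$$
An algorithm $M$ is $f$-DP if $\mathsf T(M(S),M(S'))\ge f$ whenever $S$ and $S'$ differ by adding or removing one record. For $f=\mathsf T(P,Q)$, write $f^{-1}=\mathsf T(Q,P)$ and $f^{\otimes T}=\mathsf T(P^T,Q^T)$. Let $\mathrm{Id}(\alpha)=1-\alpha$, and let $g^{**}$ be the greatest convex minorant of a continuous function $g$ on $[0,1]$.

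With $\Phi$ the standard normal distribution function, $(\epsilon,\delta)$-DP and $\mu$-Gaussian DP ($\mu$-GDP) correspond to
$$
f_{\epsilon,\delta}(\alpha)=\max\{0,\ 1-\delta-e^\epsilon\alpha,\ e^{-\epsilon}(1-\delta-\alpha)\},
$$
$$
G_\mu(\alpha)=\mathsf T\big(\mathcal N(0,1),\mathcal N(\mu,1)\big)(\alpha)=\Phi\big(\Phi^{-1}(1-\alpha)-\mu\big).
$$

Throughout, $Z\sim\mathcal N(0,1)$, and a function of $z$ inside an expectation is evaluated at $Z$. The likelihood ratio of $\mathcal N(\mu,1)$ to $\mathcal N(0,1)$ is $V_\mu(z)=e^{\mu z-\mu^2/2}$. For $\mu>0$, direct integration gives
$$
\mathbb E V_\mu^s=e^{s(s-1)\mu^2/2}\tag{1}
$$
and the familiar formula [2]
$$
\delta(\epsilon;\mu):=\mathbb E(V_\mu-e^\epsilon)_+=\Phi\Big(\frac\mu2-\frac\epsilon\mu\Big)-e^\epsilon\,\Phi\Big(-\frac\mu2-\frac\epsilon\mu\Big).\tag{2}
$$

A test $\phi$ between these two normal laws with errors $(\alpha,\beta)$ satisfies $1-\beta-e^\epsilon\alpha=\mathbb E[(V_\mu-e^\epsilon)\phi]\le\delta(\epsilon;\mu)$. Threshold tests attain both $(\alpha,G_\mu(\alpha))$ and $(G_\mu(\alpha),\alpha)$, so
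$$
f_{\epsilon,\delta(\epsilon;\mu)}\le G_\mu .\tag{3}
$$

### 2.2 Properties of the Subsampled Gaussian Pair

Fix a noise scale $\sigma>0$ and let $0<p<1$. Put $P=\mathcal N(0,1)$ and $Q_p=(1-p)P+p\,\mathcal N(1/\sigma,1)$. Their likelihood ratio is
$$
Y(z)=\frac{dQ_p}{dP}(z)=1-p+pV_{1/\sigma}(z).
$$
Since $Y$ is increasing, threshold tests are optimal and $\mathsf T(P,Q_p)=pG_{1/\sigma}+(1-p)\mathrm{Id}$. With $v=e^{1/\sigma^2}-1$, formula (1) gives
$$
\mathbb EY=1,\qquad \mathbb E(Y-1)^2=p^2v,\qquad \mathbb E(Y-1)^3=p^3v^2(v+3).\tag{4}
$$

## 3 Algorithms and Their Privacy Analyses

### 3.1 NoisySGD and NoisyAdam

Both algorithms run for $T$ iterations. At iteration $t$, each record joins the mini-batch $I_t$ independently with probability $p$, and the algorithm computes the noisy sum
$$
\sum_{x\in I_t}\gamma_t(x)+\sigma R\cdot\mathcal N(0,I).
$$
Here $\gamma_t(x)$ is the gradient of the loss on $x$ at the current weights, clipped to norm at most $R$. The next weights are a fixed function of the noisy sums so far, and the two algorithms differ only in this function.

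**Proposition 3.1.** *NoisySGD and NoisyAdam are $\min\{f_T,f_T^{-1}\}^{**}$-DP, where $f_T=(pG_{1/\sigma}+(1-p)\mathrm{Id})^{\otimes T}$.*

*Remark.* The pseudocode in [5] divides the noisy sum by the realized batch size. That size depends on the dataset, so the privacy analysis requires a fixed public divisor instead (see [7]), as our description assumes. This point concerns Proposition 3.1 only. The remaining results are about explicit functions of $p$, $\sigma$, and $T$.

The asymptotic regime of [5] is
$$
T\to\infty,\qquad p\sqrt T\to\nu\in(0,\infty),\qquad \sigma\text{ fixed}.\tag{5}
$$
Set $\mu_{\mathtt{CLT}}=p\sqrt{Tv}$, and let $\mu_\infty=\nu\sqrt v$ be its limit. The next statement contains Theorem 5 of [5].

**Proposition 3.2.** *Under (5), each of $f_T$, $f_T^{-1}$, and $\min\{f_T,f_T^{-1}\}^{**}$ converges to $G_{\mu_\infty}$ uniformly on $[0,1]$.*

These two propositions explain why $\mu_{\mathtt{CLT}}$ is of interest. Neither is used in the proof of the comparison theorems.

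### 3.2 Comparisons with the Moments Accountant

For either algorithm and any $\epsilon\ge0$, the two analyses report
$$
\delta_{\mathtt{CLT}}(\epsilon)=\delta(\epsilon;\mu_{\mathtt{CLT}}),\qquad
\delta_{\mathtt{MA}}(\epsilon)=\inf_{\lambda>0}\ e^{-\lambda\epsilon}\max\{\mathbb EY^{1+\lambda},\ \mathbb EY^{-\lambda}\}^T.\tag{6}
$$
This is the definition of $\delta_{\mathtt{MA}}$ in [5, Appendix B.3], since the logarithms of the two moments are the scaled Rényi divergences $\lambda D_{1+\lambda}(Q_p\|P)$ and $\lambda D_{1+\lambda}(P\|Q_p)$.

We keep the numbering of [5] for its two main theorems. The second is stated with the explicit gap of [5, Proposition B.4].

**Theorem 1** (Comparison in $f$-DP). *Under (5), for every $\alpha\in[0,1]$, and in fact uniformly in $\alpha$,*
$$
\limsup_{T\to\infty}\Big(\sup_{\epsilon\ge0}f_{\epsilon,\delta_{\mathtt{MA}}(\epsilon)}(\alpha)-G_{\mu_{\mathtt{CLT}}}(\alpha)\Big)\le0 .
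$$

**Theorem 2** (Comparison in $(\epsilon,\delta)$-DP). *Under (5), for every $\epsilon\ge0$,*
$$
\limsup_{T\to\infty}\big(\delta_{\mathtt{CLT}}(\epsilon)-\delta_{\mathtt{MA}}(\epsilon)\big)\le-e^\epsilon\,\Phi\Big(-\frac{\mu_\infty}2-\frac\epsilon{\mu_\infty}\Big)<0 .
$$

Both follow from a statement with no limits in it. Define
$$
a=\sqrt{-2\,\mathbb E\log Y},\qquad \mu_{\mathtt{KL}}=a\sqrt T .
$$
Thus $a^2/2$ is the Kullback–Leibler divergence $\mathrm{KL}(P\|Q_p)$, which is positive by Jensen's inequality. This choice of $a$ ensures that
$$
\mathbb EY=\mathbb EV_a\qquad\text{and}\qquad\mathbb E\log Y=\mathbb E\log V_a .\tag{7}
$$

**Proposition 3.3** (Comparison at a finite horizon). *Let $\kappa=\frac23v(v+3)$. For all $\sigma>0$, $0<p<1$, $T\ge1$, and $\epsilon\ge0$,*
$$
\text{(a)}\quad\delta_{\mathtt{MA}}(\epsilon)\ge\Phi\Big(\frac{\mu_{\mathtt{KL}}}2-\frac\epsilon{\mu_{\mathtt{KL}}}\Big),
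\qquad\qquad
\text{(b)}\quad(1-\kappa p)\,\mu_{\mathtt{CLT}}\le\mu_{\mathtt{KL}}\le\mu_{\mathtt{CLT}} .
$$

Part (a) says that the moments accountant pays at least the first term of (2), while the Gaussian analysis also subtracts the second. Part (b) says that the two Gaussian parameters are nearly equal. In the MNIST setting $\sigma=1.1$, $p=256/60000$ of [5], it shows that they differ by less than $1.6\%$ for every $T$.

## 4 Discussion

The asymptotic advantage of Gaussian differential privacy over the moments accountant can be read off from a single iteration. For the same reason, Proposition 3.3(a) extends to sampling probabilities and noise scales that follow a fixed schedule: multiply the one-step bounds and take $\mu_{\mathtt{KL}}^2=\sum_ta_t^2$.

Proposition 3.3 limits what the accountant (6) can certify. It does not assert that the algorithms are $\mu_{\mathtt{KL}}$-GDP or $\mu_{\mathtt{CLT}}$-GDP at finite $T$. It also relies on Poisson subsampling. With fixed-size batches and replacement of a record, the two kinds of accountant may use different worst-case pairs, and the comparison can reverse [3]. It would be interesting to know which other sampling schemes and noise distributions admit a crossing argument.

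## A Omitted Details in Section 3

### A.1 Proof of Theorems 1 and 2

We deduce the theorems from Proposition 3.3, and the proposition from one lemma, which is proved last. Write $m=\mu_{\mathtt{KL}}$.

*Proof of Theorems 1 and 2.* Under (5) we have $p\to0$, so $m\to\mu_\infty$ by (b). By (a) and (2),
$$
\delta_{\mathtt{CLT}}(\epsilon)-\delta_{\mathtt{MA}}(\epsilon)\le\delta(\epsilon;\mu_{\mathtt{CLT}})-\Phi\Big(\frac m2-\frac\epsilon m\Big)\ \longrightarrow\ -e^\epsilon\,\Phi\Big(-\frac{\mu_\infty}2-\frac\epsilon{\mu_\infty}\Big).
$$
This is Theorem 2.

Again by (a) and (2), $\delta_{\mathtt{MA}}(\epsilon)\ge\delta(\epsilon;m)$ for all $\epsilon\ge0$. Since $f_{\epsilon,\delta}$ is nonincreasing in $\delta$, inequality (3) and the bound $\Phi'\le1/\sqrt{2\pi}$ give
$$
\sup_{\epsilon\ge0}f_{\epsilon,\delta_{\mathtt{MA}}(\epsilon)}\le G_m\le G_{\mu_{\mathtt{CLT}}}+\frac{\mu_{\mathtt{CLT}}-m}{\sqrt{2\pi}} .
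$$
The last term tends to zero, which proves Theorem 1. ∎

Call a continuously differentiable function $h:(0,\infty)\to\mathbb R$ *admissible* if $xh'(x)$ is convex and $|h|$ is bounded by a polynomial. The second condition only ensures integrability.

**Lemma A.1** (Two crossings). *If $h$ is admissible, then $\mathbb Eh(Y)\ge\mathbb Eh(V_a)$.*

*Proof of Proposition 3.3.* For $\lambda>0$ the function $x^{1+\lambda}$ is admissible, so the lemma and (1) give
$$
\mathbb EY^{1+\lambda}\ge e^{\lambda(\lambda+1)a^2/2}.\tag{8}
$$
Let $N\sim\mathcal N(m^2/2,m^2)$. By (6), (8), and Markov's inequality,
$$
\delta_{\mathtt{MA}}(\epsilon)\ge\inf_{\lambda>0}e^{\lambda(\lambda+1)m^2/2-\lambda\epsilon}=\inf_{\lambda>0}\mathbb Ee^{\lambda(N-\epsilon)}\ge\mathbb P(N\ge\epsilon)=\Phi\Big(\frac m2-\frac\epsilon m\Big).
$$
This is (a).

Taking $\lambda=1$ in (8) gives $1+p^2v\ge e^{a^2}\ge1+a^2$, so $m\le\mu_{\mathtt{CLT}}$. For the lower bound, put $x=Y-1$ in the inequality $\log(1+x)\le x-x^2/2+x^3/3$, which holds for all $x>-1$. Taking expectations and using (4) gives $a^2\ge p^2v(1-\kappa p)$. Hence $m\ge m^2/\mu_{\mathtt{CLT}}\ge(1-\kappa p)\mu_{\mathtt{CLT}}$, which completes (b). ∎

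*Proof of Lemma A.1.* Concavity of the logarithm gives $\log Y\ge p\log V_{1/\sigma}$. Taking expectations, $a^2\le p/\sigma^2$, so $0<a<1/\sigma$. The function
$$
\log Y(z)-\log V_a(z)=\log\big(1-p+pe^{z/\sigma-1/(2\sigma^2)}\big)-az+a^2/2
$$
therefore tends to $+\infty$ as $z\to\pm\infty$. It is strictly convex, and by (7) it has mean zero. So it has exactly two zeros $z_1<z_2$, is negative between them, and is positive outside. Put $x_i=Y(z_i)=V_a(z_i)$. Both $Y$ and $V_a$ are strictly increasing, so $x_1<x_2$ and
$$
\begin{aligned}
V_a(z)\le Y(z)\le x_1&\qquad\text{if } z\le z_1,\\
x_1\le Y(z)\le V_a(z)\le x_2&\qquad\text{if } z_1\le z\le z_2,\\
x_2\le V_a(z)\le Y(z)&\qquad\text{if } z\ge z_2 .
\end{aligned}
$$

Let $A+Bx$ be the line that agrees with $xh'(x)$ at $x_1$ and $x_2$, and set
$$
\psi(x)=h(x)-A\log x-Bx .
$$
Then $x\psi'(x)=xh'(x)-A-Bx$ is convex and vanishes at $x_1$ and $x_2$. Hence $\psi$ is nondecreasing on $(0,x_1]$, nonincreasing on $[x_1,x_2]$, and nondecreasing on $[x_2,\infty)$. In each of the three cases above, it follows that $\psi(Y(z))\ge\psi(V_a(z))$. Now take expectations. The terms containing $A$ and $B$ cancel by (7). ∎

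The proof of Theorems 1 and 2 is now complete.

### A.2 The Gaussian Limit

*Proof of Proposition 3.2.* Let $Z_1,\dots,Z_T$ be independent standard normal variables, and set
$$
L=\prod_{t=1}^TY(Z_t),\qquad\Lambda=\prod_{t=1}^TV_a(Z_t).
$$
Then $L$ is the likelihood ratio of $Q_p^T$ to $P^T$, evaluated under $P^T$, and $\Lambda$ has the law of $V_m(Z)$.

*Step 1: the likelihood ratio.* If $h$ is admissible, so is $x\mapsto h(rx)$ for every $r>0$. We may therefore apply Lemma A.1 to one factor at a time, conditionally on the others, to get $\mathbb Eh(L)\ge\mathbb Eh(\Lambda)$.

Let $g$ be smooth with compact support in $(0,\infty)$, and let $K=\frac14\sup|(xg')''|$. Both functions $Kx^2\pm g(x)$ are admissible. Consequently,
$$
|\mathbb Eg(L)-\mathbb Eg(\Lambda)|\le K\,(\mathbb EL^2-\mathbb E\Lambda^2)=K\big((1+p^2v)^T-e^{m^2}\big)\longrightarrow0,
$$
since both terms in the last bracket tend to $e^{\mu_\infty^2}$. Thus $\mathbb Eg(L)\to\mathbb Eg(V_{\mu_\infty})$ for all such $g$. The limit law is a probability measure on $(0,\infty)$, so $L$ converges in distribution to $V_{\mu_\infty}(Z)$.

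*Step 2: the trade-off function.* By the Neyman–Pearson lemma, for each $c>0$ the point
$$
\big(\mathbb P(L>c),\ \mathbb E[L\mathbf 1_{\{L\le c\}}]\big)
$$
lies on the graph of $f_T=\mathsf T(P^T,Q_p^T)$. Each coordinate is the expectation of a bounded function of $L$ that is continuous except at $c$. The limit law has no atoms, so this point converges to the corresponding point on the graph of $G_{\mu_\infty}$. As $c$ varies, these limits cover that graph apart from the endpoints $(0,1)$ and $(1,0)$, which lie on the graph of every $f_T$.

Given $\eta>0$, choose finitely many points on the limiting graph, including the endpoints, with consecutive heights less than $\eta$ apart. Each is a limit of points on the graphs of $f_T$. Monotonicity of $f_T$ and continuity of $G_{\mu_\infty}$ then give $\limsup_T\|f_T-G_{\mu_\infty}\|_\infty\le\eta$. Exchanging the coordinates gives the same bound for $f_T^{-1}$, because $G_{\mu_\infty}^{-1}=G_{\mu_\infty}$.

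Hence $\eta_T=\|\min\{f_T,f_T^{-1}\}-G_{\mu_\infty}\|_\infty$ tends to zero. Since $G_{\mu_\infty}-\eta_T$ is convex, the minorant $\min\{f_T,f_T^{-1}\}^{**}$ is also within $\eta_T$ of $G_{\mu_\infty}$. ∎

*Remark.* On the way to this result, [5, Theorem 6] allows a more general trade-off function $f$ in place of $G_{1/\sigma}$. We do not need that version, but it follows by using the textbook characteristic-function argument in Step 1. Suppose that $f(0)=1$ and $v:=\int_0^1(f')^2-1\in(0,\infty)$; if $v=0$, then $f=\mathrm{Id}$ and there is nothing to prove. The density $Y=1-p-pf'$ on $[0,1]$ has trade-off function $pf+(1-p)\mathrm{Id}$ against the uniform null. For real $u$, the second derivative of $x^{iu}$ is bounded on $[\frac12,\infty)$, so Taylor's formula and dominated convergence give
$$
\mathbb EY^{iu}=1+\tfrac12iu(iu-1)p^2v+o(p^2).
$$
Taking $T$-th powers and applying Lévy's continuity theorem to $\log L$ shows that $L$ converges in distribution to $V_{\nu\sqrt v}(Z)$. Step 2 is unchanged.

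### A.3 Privacy Property of the Algorithms

We use a standard simulation argument, in the spirit of [11].

*Proof of Proposition 3.1.* Fix $S$ and $S'=S\cup\{x_0\}$. Given real numbers $U_1,\dots,U_T$, run the algorithm on $S$ with the following change. At iteration $t$, put $w_t=\gamma_t(x_0)/R$, so that $\|w_t\|_2\le1$, and replace the standard Gaussian noise vector by
$$
U_tw_t+(I-w_tw_t^\top)^{1/2}\xi_t,
$$
where $\xi_t\sim\mathcal N(0,I)$ is drawn afresh.

If $U\sim P^T$, this vector is standard Gaussian given the past, and we reproduce the algorithm on $S$. If $U\sim Q_p^T$, write $U_t=Z_t+B_t/\sigma$ with independent Bernoulli$(p)$ variables $B_t$. The noisy sum then gains the term $B_t\gamma_t(x_0)$, and we reproduce the algorithm on $S'$.

Every test between the two outputs thus yields a test between $P^T$ and $Q_p^T$ with the same errors. It follows that $\mathsf T(M(S),M(S'))\ge f_T$ and $\mathsf T(M(S'),M(S))\ge f_T^{-1}$. Both lower bounds are at least $\min\{f_T,f_T^{-1}\}^{**}$. ∎
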